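# ADMM for Group Selection without Lipschitz Gradients or Coercivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the alternating direction method of multipliers (ADMM) for a convex loss plus a concave group penalty. Ke, Shin, Lou, and Ahn proved subsequence convergence when the loss has a globally Lipschitz gradient, the penalty has a Lipschitz derivative, and the objective is coercive. We show that the curvature of the loss matters only where its gradient lies in an explicit ball. The result is a condition on the ADMM parameter that does not depend on the initial point, needs no smoothness of the penalty, and covers Poisson regression. For each $\ell_q$ penalty with $0\le q<1$, we determine the exact exponent at which the curvature may grow with the gradient. We also prove boundedness without coercivity and convergence of the whole sequence. For linear, logistic, and Poisson regression with six standard penalties, these results give a necessary and sufficient condition for convergence from every initial point.

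**Keywords:** ADMM, Group sparsity, Generalized smoothness, Poisson regression, Global convergence

## 1 Introduction

Features in regression models often come in groups that should be kept or discarded together. Concave penalties on the group norms achieve this with less bias than group LASSO, at the price of a nonconvex problem. Ke, Shin, Lou, and Ahn [9] placed these penalties in one formulation and solved it by ADMM. Their main result [9, Theorem 11] gives a subsequence converging to a stationary point. It requires a global Lipschitz constant $\mathrm{Lip_L}$ for the gradient of the loss, a Lipschitz derivative of the penalty, and coercivity.

Each requirement excludes models from their experiments. The Poisson loss violates the first, and the $\ell_{1/2}$ penalty violates the second. SCAD, MCP, and transformed $\ell_1$ violate the third whenever features outnumber observations. The authors point out the gap for Poisson regression and leave convergence of the whole sequence open.

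The general theory of nonconvex ADMM settles part of this. Li and Pong [10] and Wang, Yin, and Zeng [16] prove convergence of bounded sequences under the Kurdyka–Łojasiewicz (KL) property. The closest work to ours is by Themelis and Patrinos [15]. For a convex loss, they allow any lower semicontinuous regularizer and any ADMM parameter $\rho>\mathrm{Lip_L}$, and they obtain bounded iterates from a level-bounded objective. The recent analyses of Mei et al. [13] and Lin et al. [12] also assume a globally Lipschitz gradient for the smooth term and a coercive objective.

For gradient methods, Zhang et al. [18] and Li et al. [11] replaced the Lipschitz constant by a bound on the Hessian in terms of the gradient norm. Their step sizes are adaptive or depend on the initial point. We use the same type of bound and show that unmodified ADMM needs only one fixed parameter for all initial points. The proof uses a merit function that switches between two forms. It equals the augmented Lagrangian when the gradient is moderate, and a shifted objective value when the gradient is large. In the second regime, the implicit step lowers the loss by more than the penalty can rise, whatever the curvature.

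To remove coercivity, we use the fact that all updates move toward finitely many hyperplanes. This is related to the boundedness of products of projections onto affine subspaces, proved by Meshulam [14] and extended by Bauschke and Tung [3]. Our proof adapts a construction of Graf [7] and Yafaev [17] from scattering theory.

Our contributions are the following.

1. We prove convergence under a curvature condition that is independent of the initial point and holds, in particular, whenever $\rho>\mathrm{Lip_L}$ (Theorem 7).
2. We prove boundedness and convergence of the whole sequence without coercivity (Theorems 8 and 9). Theorem 9 contains [9, Theorem 11].
3. We show that local smoothness cannot replace the curvature condition, and that our growth exponents are exact (Propositions 10 and 11).
4. For each loss and penalty tested in [9], we decide whether ADMM with a sufficiently large fixed parameter converges from every initial point (Corollary 13).

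Section 2 sets up the problem. Section 3 develops tools that do not depend on the algorithm, and Section 4 applies them to ADMM. Section 5 treats sharpness and the regression models. Section 6 concludes.

## 2 The framework

Let $\mathcal G_1,\dots,\mathcal G_m$ partition $\{1,\dots,d\}$, let $\lambda>0$, and let $\|\cdot\|$ be the Euclidean norm. The problem of [9] is

$$\min_x\ F(x)\triangleq L(x)+P(x),\qquad P(x)\triangleq\lambda\sum_{k=1}^m\sqrt{|\mathcal G_k|}\;p(\|x_{\mathcal G_k}\|).\tag{1}$$

The following assumptions hold throughout.

- **(P1)** $p:\mathbb R\to\mathbb R$ is even, and it is concave and non-decreasing on $[0,\infty)$, with $p(0)=0$ and $p\not\equiv0$.
- **(A1)** $L$ is bounded below.
- **(A3′)** $L:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is lower semicontinuous, convex, and essentially smooth. That is, it is differentiable on $D\triangleq\operatorname{int}\operatorname{dom}L\ne\emptyset$, and $\|\nabla L(z)\|\to\infty$ as $z$ approaches a boundary point of $D$.

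Every differentiable convex function on $\mathbb R^d$ satisfies (A3′). In general, the subdifferential of $L$ is empty outside $D$, and the sets $\{z\in D:\|\nabla L(z)\|\le R\}$ are closed. Assumption (P1) permits kinks, an infinite slope at zero, and a jump at zero.

As in [9], a point $x^*\in D$ is *stationary* if the directional derivative $F'(x^*;x-x^*)$ is nonnegative for all $x$. These derivatives exist in $(-\infty,\infty]$ by the concavity of $p$.

By (P1), $P$ is lower semicontinuous, even, subadditive, and of at most linear growth. Also, $p(t)\ge tp(1)>0$ on $(0,1]$. For $\rho>0$, the number

$$\delta=\delta_\rho\triangleq\sup_y\Big\{P(y)-\frac\rho8\|y\|^2\Big\}$$

is therefore finite and positive, and

$$|P(x)-P(y)|\le\delta+\frac\rho8\|x-y\|^2\qquad\forall x,y.\tag{2}$$

**Definition 1.** Let $\operatorname{lip}\nabla L(z)\in[0,\infty]$ be the infimum of the Lipschitz constants of $\nabla L$ on neighborhoods of $z$. It equals $\|\nabla^2L(z)\|$ when $L$ is $C^2$. Define

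$$K(R)\triangleq\sup\{\operatorname{lip}\nabla L(z):\ z\in D,\ \|\nabla L(z)\|\le R\}.$$

We call $\rho>0$ *admissible* if

$$\rho>K\big(40\sqrt{\rho\,\delta_\rho}\,\big).\tag{3}$$

We call the loss *separable* if

$$L(x)=\sum_{i=1}^n\ell_i(A_ix)\qquad\forall x\in D,\tag{4}$$

where $A_i$ is the $i$th row of a matrix $A$, and $\ell_i$ is convex and differentiable on an open interval containing $A_iD$. A generalized linear model with cumulant function $\psi$ and responses $b_i$ has $\ell_i(t)=(\psi(t)-b_it)/n$. We assume nothing about the rank of $A$.

**Definition 2.** Let $\partial F$ be the limiting subdifferential. The function $F$ has the *KL property* at $x^*$ if there are $\eta>0$, a ball $U$ centered at $x^*$, and a continuous concave function $\varphi$ on $[0,\eta)$, with $\varphi(0)=0$ and a continuous positive derivative on $(0,\eta)$, such that

$$\varphi'\big(F(x)-F(x^*)\big)\operatorname{dist}(0,\partial F(x))\ge1$$

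for all $x\in U$ with $0<F(x)-F(x^*)<\eta$. It is a *KL function* if this holds at every point where $\partial F$ is nonempty.

Every proper lower semicontinuous function definable in an o-minimal structure, such as the real exponential field, is a KL function [1, 4].

## 3 Theoretical analysis

### 3.1 Admissible parameters

We first show how to verify (3).

**Proposition 1.**

*(a) If $\nabla L$ is globally Lipschitz with constant $\mathrm{Lip_L}$, then every $\rho>\mathrm{Lip_L}$ is admissible.*

*(b) If $p(t)\le C_p|t|$ for all $t$, then every $\rho>K(57\lambda C_p\sqrt d)$ is admissible.*

*(c) Let $0\le q<1$, and suppose $p(t)\le C_pt^q$ on $(0,1]$. If $K(R)=o(R^{(2-q)/(1-q)})$ as $R\to\infty$, then all large $\rho$ are admissible. In particular, $K(R)=o(R^2)$ suffices for every $p$.*

*Proof.* Part (a) follows from $K\le\mathrm{Lip_L}$.

In (b), the Cauchy–Schwarz inequality gives $P(y)\le M\|y\|$ with $M=\lambda C_p\sqrt d$. Thus $\rho\delta_\rho\le2M^2$, and $40\sqrt2<57$.

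In (c), concavity gives $p(t)\le C_p(t^q+t)$ for all $t>0$, so $\delta_\rho=O(\rho^{-q/(2-q)})$. The argument of the non-decreasing function $K$ in (3) is then $O(\rho^{(1-q)/(2-q)})$. Hence the right side of (3) is $o(\rho)$. Every $p$ satisfies the hypothesis with $q=0$. □

For a separable loss, the growth of $K$ can be read from the univariate terms, because their gradients cannot cancel to an arbitrary degree.

**Proposition 2.** *Suppose (4) holds with $\ell_i\in C^2$ and $\ell_i''\le C(1+|\ell_i'|^\alpha)$ for some $C,\alpha\ge0$. Then $K$ is finite, and $K(R)=O(R^\alpha)$ as $R\to\infty$.*

*Proof.* Fix $\bar z\in D$. For $z\in D$, put $\beta_i=\ell_i'(A_iz)-\ell_i'(A_i\bar z)$. If $\beta_i\ne0$, then $\operatorname{sign}(\beta_i)A_i(z-\bar z)>0$. Hence the convex hull of $\{\operatorname{sign}(\beta_i)A_i:\beta_i\ne0\}$ misses the origin.

Only finitely many such hulls occur, so their distances from the origin are at least some $\gamma>0$. Therefore

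$$\gamma\sum_i|\beta_i|\le\Big\|\sum_i\beta_iA_i\Big\|=\|\nabla L(z)-\nabla L(\bar z)\|.$$

Thus $\|\nabla L(z)\|\le R$ implies $|\ell_i'(A_iz)|=O(1+R)$ for every $i$. The claim follows from $\|\nabla^2L(z)\|\le\sum_i\ell_i''(A_iz)\|A_i\|^2$. □

We may take $\alpha=0$ for linear and logistic regression, and $\alpha=1$ for Poisson regression. The gamma and inverse Gaussian models with canonical links have $\alpha=2$ and $\alpha=3$.

### 3.2 Points with a moderate gradient

Given an admissible $\rho$, set $r\triangleq13\sqrt{\rho\delta}$ and fix $\Lambda$ with $K(3r)<\Lambda<\rho$. We call $z\in D$ *moderate* if $\|\nabla L(z)\|\le r$. The moderate points need not form a convex set, but the usual smoothness inequalities hold between them.

**Lemma 3.** *Let $\rho$ be admissible and let $z$ be moderate.*

*(a) If $y$ is moderate, then $\|\nabla L(y)-\nabla L(z)\|\le\Lambda\|y-z\|$ and*

$$L(y)-L(z)-\langle\nabla L(z),y-z\rangle\ge\frac1{2\Lambda}\|\nabla L(y)-\nabla L(z)\|^2.\tag{5}$$

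*(b) If $\|x-z\|\le2r/\rho$, then $x\in D$, $\|\nabla L(x)-\nabla L(z)\|\le\Lambda\|x-z\|$, and*

$$L(x)\le L(z)+\langle\nabla L(z),x-z\rangle+\frac\Lambda2\|x-z\|^2.$$

*Proof.* (a) The convex function $\phi=L-\langle\nabla L(z),\cdot\rangle$ is minimized at $z$. Consider its gradient flow $\dot y(t)=-\nabla\phi(y(t))$ with $y(0)=y$. By [5, Théorème 3.1], the flow exists in $D$ for all $t\ge0$, and $h(t)=\|\nabla\phi(y(t))\|$ is non-increasing.

Since $h(0)\le2r$, we have $\|\nabla L(y(t))\|\le3r$ for all $t$. Hence $h$ is locally Lipschitz, and $h'\ge-\Lambda\|\dot y\|=-\Lambda h$ almost everywhere. It follows that

$$\phi(y)-\phi(z)\ge\int_0^\infty h(t)^2\,dt\ge h(0)^2\int_0^\infty e^{-2\Lambda t}\,dt,$$

which is (5). Adding (5) to the same inequality with $y$ and $z$ exchanged gives the Lipschitz bound.

(b) Take the longest initial piece of the segment from $z$ to $x$ that lies in the closed set $\{y\in D:\|\nabla L(y)\|\le3r\}$. On this piece $\nabla L$ is $\Lambda$-Lipschitz. The gradient norm at its endpoint is thus at most $r+2r\Lambda/\rho<3r$. Since $D$ is open and $\nabla L$ is continuous, the piece is the whole segment. Integration along the segment completes the proof. □

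### 3.3 A norm adapted to finitely many hyperplanes

The next lemma will replace coercivity. The idea of maximizing weighted projections over a lattice of subspaces is due to Graf [7] and Yafaev [17].

**Lemma 4.** *Given $a_1,\dots,a_N\in\mathbb R^d$, there are a norm $V$ and a number $\varepsilon\in(0,1]$ with the following property. For every $y\ne0$ there is $u$ with $0<\|u\|\le\|y\|$ such that:*

*(a) $V(y)\le V(y')$ whenever $\langle u,y'-y\rangle\ge0$;*

*(b) for each $i$, either $\langle a_i,u\rangle=0$, or $\langle a_i,u\rangle$ and $\langle a_i,y\rangle$ have the same sign and absolute values at least $\varepsilon\|y\|$.*

*Proof.* We may assume that the $a_i$ are unit vectors and that $\|y\|=1$. Let $\mathcal W$ consist of $\mathbb R^d$ and all intersections of the hyperplanes $a_i^\perp$. Write $\Pi_W$ for the orthogonal projection onto $W$. Let $\kappa\in(0,1]$ be the least nonzero value of $\|\Pi_Wa_i\|$ over all $i$ and all $W\in\mathcal W$. Define

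$$\eta_j=\frac12\Big(\frac\kappa3\Big)^{d-j}\quad(0\le j\le d),\qquad V(y)=\max_{W\in\mathcal W}\frac{\|\Pi_Wy\|}{(1-\eta_{\operatorname{codim}W}^2)^{1/2}}.$$

Then $V$ is a norm and $V\ge\|\cdot\|$. Let $W$, of codimension $j$, attain the maximum, and put $u=\Pi_Wy$. Since $V(y)\ge1$, we have $\|u\|^2\ge1-\eta_j^2>0$, and so $\|y-u\|\le\eta_j$.

If $\langle u,y'\rangle\ge\langle u,y\rangle=\|u\|^2$, then $\|\Pi_Wy'\|\ge\|u\|$. This proves (a).

Suppose $\langle a_i,u\rangle\ne0$. Then $W'=W\cap a_i^\perp$ has codimension $j+1$, and

$$\|\Pi_{W'}y\|^2=\|u\|^2-t^2,\qquad t=\frac{|\langle a_i,u\rangle|}{\|\Pi_Wa_i\|}.$$

Comparing $W'$ with the maximizer $W$ gives

$$t^2\ge\|u\|^2\,\frac{\eta_{j+1}^2-\eta_j^2}{1-\eta_j^2}\ge\eta_{j+1}^2-\eta_j^2.$$

Therefore $\langle a_i,u\rangle^2\ge\kappa^2t^2\ge(9-\kappa^2)\eta_j^2\ge4\eta_j^2$. Since $|\langle a_i,y-u\rangle|\le\eta_j$, part (b) holds with $\varepsilon=\eta_0$. □

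## 4 The algorithm

The augmented Lagrangian for the splitting $x=z$ is

$$\mathcal L(x,z;v)=L(z)+P(x)+\rho\langle v,x-z\rangle+\frac\rho2\|x-z\|^2.$$

From arbitrary $z^0,v^0\in\mathbb R^d$, the scheme of [9] computes

$$\begin{cases}x^{\tau+1}\in\operatorname{argmin}_x\ P(x)+\frac\rho2\|x-z^\tau+v^\tau\|^2,\\ z^{\tau+1}=\operatorname{argmin}_z\ L(z)+\frac\rho2\|x^{\tau+1}-z+v^\tau\|^2,\\ v^{\tau+1}=v^\tau+x^{\tau+1}-z^{\tau+1}.\end{cases}\tag{6}$$

Both minima are attained, and any global minimizer may be chosen. Under the hypotheses of [9, Theorem 11], the update used there is a global minimizer [9, Corollary 5].

Define $w^{\tau+1}\triangleq z^\tau-v^\tau-x^{\tau+1}$. The last two lines of (6) give, for all $\tau\ge0$,

$$z^{\tau+1}\in D,\qquad\rho v^{\tau+1}=\nabla L(z^{\tau+1}),\qquad z^\tau-z^{\tau+1}=v^{\tau+1}+w^{\tau+1}.\tag{7}$$

### 4.1 x-subproblem

The $x$-update shrinks each group by a bounded amount. We write $p'_+$ and $p'_-$ for the one-sided derivatives of $p$.

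**Lemma 5.** *Let $\rho>0$, $x=x^{\tau+1}$, $w=w^{\tau+1}$, and $t=x+w$. Then $\rho\|w\|^2\le8\delta/3$. For each group $\mathcal G$, we have $x_{\mathcal G}=\theta t_{\mathcal G}$ for some $\theta\in[0,1]$. If $x_{\mathcal G}\ne0$, then $\rho\|w_{\mathcal G}\|\ge\lambda p'_+(\|x_{\mathcal G}\|)$.*

*Proof.* Comparing $x$ with $t$ in (6) and using (2) gives

$$\frac\rho2\|w\|^2\le P(t)-P(x)\le\delta+\frac\rho8\|w\|^2,$$

which is the first claim.

The subproblem separates over the groups. Since $p$ is non-decreasing, $t_{\mathcal G}$ is strictly better than any vector of larger norm. If $t_{\mathcal G}\ne0$, then among vectors of a given norm, the nonnegative multiple of $t_{\mathcal G}$ is the unique closest one to $t_{\mathcal G}$. This proves the second claim.

Finally, suppose $s=\|x_{\mathcal G}\|>0$. It minimizes $\lambda\sqrt{|\mathcal G|}\,p(s)+\frac\rho2(s-\|t_{\mathcal G}\|)^2$, so the left derivative of this function at $s$ is nonpositive. Hence $\rho\|w_{\mathcal G}\|\ge\lambda p'_-(s)\ge\lambda p'_+(s)$. □

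### 4.2 Convergence analysis

Let $\rho$ be admissible, and put $Q_\tau=\rho\|v^\tau\|^2$. By (7), for $\tau\ge1$ the point $z^\tau$ is moderate exactly when $Q_\tau\le169\delta$. We define a merit value and an associated point by

$$(\Psi_\tau,y^\tau)\triangleq\begin{cases}\big(\mathcal L(x^{\tau+1},z^\tau;v^\tau),\ x^{\tau+1}\big)&\text{if }z^\tau\text{ is moderate},\\ \big(F(z^\tau)+6\delta,\ z^\tau\big)&\text{otherwise}.\end{cases}$$

The first value is the Douglas–Rachford envelope used in [15]. The calculation for part (b) below follows that paper, with Lemma 3 in place of global smoothness. Part (c) handles the steps at which no curvature bound is available.

**Lemma 6.** *(sufficient descent) Let $\rho$ be admissible. The following hold for $\tau\ge1$, and also for $\tau=0$ if $\rho v^0=\nabla L(z^0)$.*

*(a) $\Psi_\tau\ge F(y^\tau)$. If $z^\tau$ is moderate, then*

$$\Psi_\tau\le\min\Big\{F(z^\tau),\ F(x^{\tau+1})+\frac\rho2\|x^{\tau+1}-z^\tau\|^2\Big\}.$$

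*(b) If $z^\tau$ and $z^{\tau+1}$ are both moderate, then $\|v^{\tau+1}-v^\tau\|\le\|z^{\tau+1}-z^\tau\|$ and*

$$\Psi_\tau-\Psi_{\tau+1}\ge c\,\|z^{\tau+1}-z^\tau\|^2,\qquad c\triangleq\frac{\rho^2-\Lambda^2}{2\rho}>0.$$

*(c) In all other cases, $\Psi_\tau-\Psi_{\tau+1}\ge\max\{\delta,\ Q_{\tau+1}/100\}$.*

*Proof.* (a) Only the moderate case needs proof. By Lemma 5,

$$\|x^{\tau+1}-z^\tau\|=\|v^\tau+w^{\tau+1}\|\le2r/\rho,$$

so Lemma 3(b) gives $F(x^{\tau+1})\le\Psi_\tau$. Since $x^{\tau+1}$ minimizes $\mathcal L(\cdot,z^\tau;v^\tau)$, comparison with $x=z^\tau$ gives the first upper bound. The second follows from the convexity of $L$.

(b) Put $\Delta z=z^{\tau+1}-z^\tau$ and $\Delta v=v^{\tau+1}-v^\tau$. Then $x^{\tau+1}-z^{\tau+1}=\Delta v$ and $x^{\tau+1}-z^\tau=\Delta z+\Delta v$. Since $\Psi_{\tau+1}\le\mathcal L(x^{\tau+1},z^{\tau+1};v^{\tau+1})$, we obtain

$$\begin{aligned}\Psi_\tau-\Psi_{\tau+1}&\ge L(z^\tau)-L(z^{\tau+1})+\rho\langle v^{\tau+1},\Delta z\rangle+\frac\rho2\|\Delta z\|^2-\rho\|\Delta v\|^2\\ &\ge\frac{\rho^2}{2\Lambda}\|\Delta v\|^2+\frac\rho2\|\Delta z\|^2-\rho\|\Delta v\|^2\qquad\text{by (5)}\\ &\ge\frac\rho2\big(\|\Delta z\|^2-\|\Delta v\|^2\big).\end{aligned}$$

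Lemma 3(a) gives $\|\Delta v\|\le(\Lambda/\rho)\|\Delta z\|$, and both claims follow.

(c) Write $v=v^{\tau+1}$ and $w=w^{\tau+1}$. Convexity of $L$, (2), and (7) yield

$$\begin{aligned}F(z^\tau)-F(z^{\tau+1})&\ge\rho\langle v,v+w\rangle-\frac\rho8\|v+w\|^2-\delta\\ &=\frac{3\rho}4\|v\|^2+\frac\rho8\|v+3w\|^2-\frac{5\rho}4\|w\|^2-\delta\\ &\ge\frac34Q_{\tau+1}-5\delta\qquad\text{by Lemma 5}.\end{aligned}\tag{8}$$

Suppose first that $z^{\tau+1}$ is moderate. Then $z^\tau$ is not, so (a) and (8) give

$$\Psi_\tau-\Psi_{\tau+1}\ge F(z^\tau)+6\delta-F(z^{\tau+1})\ge\delta+\frac34Q_{\tau+1}.$$

Now suppose that $z^{\tau+1}$ is not moderate, so $Q_{\tau+1}>169\delta$. If $z^\tau$ is moderate, put $e=x^{\tau+1}-z^\tau$. By (2),

$$\Psi_\tau\ge F(z^\tau)-\delta+\rho\langle v^\tau,e\rangle+\frac{3\rho}8\|e\|^2\ge F(z^\tau)-\delta-\frac23Q_\tau.$$

Since $Q_\tau<Q_{\tau+1}$, this gives $\Psi_\tau\ge F(z^\tau)-\delta-\frac23Q_{\tau+1}$. The same bound holds trivially if $z^\tau$ is not moderate. Combining it with (8) and $\Psi_{\tau+1}=F(z^{\tau+1})+6\delta$, we get

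$$\Psi_\tau-\Psi_{\tau+1}\ge\frac{Q_{\tau+1}}{12}-12\delta\ge\Big(\frac1{12}-\frac{12}{169}\Big)Q_{\tau+1}\ge\frac{Q_{\tau+1}}{100}\ge\delta.\qquad□$$

**Theorem 7.** *(convergence without a Lipschitz gradient) Let (P1), (A1), and (A3′) hold, and let $\rho$ satisfy (3). For every initial point, the iterates of (6) have the following properties.*

*(a) At most $6+(F(z^1)-\inf F)/\delta$ of the points $z^\tau$, $\tau\ge1$, are not moderate. The sequence $\{v^\tau\}$ is bounded, $x^\tau-z^\tau\to0$, and $F(x^\tau)$ has a finite limit. For some $\tau_0$,*

$$\sum_{\tau\ge\tau_0}\Big(\|z^{\tau+1}-z^\tau\|^2+\operatorname{dist}\big(0,\partial F(x^{\tau+1})\big)^2\Big)<\infty.$$

*(b) Every cluster point $x^*$ of $\{z^\tau\}$ is a stationary point of (1).*

*(c) If $F$ has the KL property at a cluster point $x^*$, then $\{(x^\tau,z^\tau,v^\tau)\}$ has finite length and converges to $(x^*,x^*,\nabla L(x^*)/\rho)$.*

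*Proof.* (a) By Lemma 6, $\Psi_\tau$ is non-increasing and

$$\inf F\le\Psi_\tau\le F(z^1)+6\delta.$$

Each non-moderate $z^\tau$ lowers $\Psi$ by at least $\delta$, which gives the count. Hence $z^\tau$ is moderate for all $\tau$ from some $\tau_0$ on, and $\{v^\tau\}$ is bounded.

Put $s_\tau=\|z^{\tau+1}-z^\tau\|$. Lemma 6(b) gives $\sum s_\tau^2<\infty$ and, for $\tau\ge\tau_0$,

$$\|x^{\tau+1}-z^{\tau+1}\|=\|v^{\tau+1}-v^\tau\|\le s_\tau,\qquad\|x^{\tau+1}-z^\tau\|\le2s_\tau.\tag{9}$$

Optimality in the $x$-update shows that $\partial F(x^{\tau+1})$ contains

$$\nabla L(x^{\tau+1})+\rho w^{\tau+1}=\nabla L(x^{\tau+1})-\nabla L(z^\tau)-\rho(x^{\tau+1}-z^\tau).$$

Lemmas 3(b) and 6(a) now give, for $\tau\ge\tau_0$,

$$\operatorname{dist}\big(0,\partial F(x^{\tau+1})\big)\le4\rho s_\tau,\qquad0\le\Psi_\tau-F(x^{\tau+1})\le2\rho s_\tau^2.\tag{10}$$

The remaining claims of (a) follow.

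(b) Let $z^{\tau_j}\to x^*$. The set of moderate points is closed, so $x^*\in D$. By (9), $x^{\tau_j+1}\to x^*$. Passing to the limit in $\mathcal L(x^{\tau_j+1},z^{\tau_j};v^{\tau_j})\le\mathcal L(x,z^{\tau_j};v^{\tau_j})$ gives

$$\limsup_jP(x^{\tau_j+1})\le P(x)+\langle\nabla L(x^*),x-x^*\rangle+\frac\rho2\|x-x^*\|^2\qquad\forall x.$$

Taking $x=x^*$ and using lower semicontinuity shows that $P(x^{\tau_j+1})\to P(x^*)$. In particular, $\Psi_\tau\to F(x^*)$ by (10). Taking $x=x^*+te$, dividing by $t$, and letting $t\downarrow0$ then gives $F'(x^*;e)\ge0$ for every $e$.

(c) We follow the standard KL argument [2]. Let $g_\tau=\Psi_\tau-F(x^*)$, which decreases to zero. If it vanishes eventually, so does $s_\tau$, and we are done by (9). Otherwise $0<g_\tau<\eta$ for large $\tau$. With $\varphi$ from Definition 2, define the concave function

$$\Phi(g)=8\rho\,\varphi(g/2)+4\sqrt{\rho g}.$$

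We claim that $\Phi'(g_\tau)s_\tau\ge1$ whenever $\tau$ is large and $x^{\tau+1}\in U$. If $4\rho s_\tau^2\ge g_\tau$, the second term of $\Phi$ suffices. Otherwise (10) gives $g_\tau/2<F(x^{\tau+1})-F(x^*)\le g_\tau$. The KL inequality and (10) then give $4\rho\,\varphi'(g_\tau/2)s_\tau\ge1$, which proves the claim.

For such $\tau$, Lemma 6(b) and concavity imply

$$c\,s_\tau\le\Phi'(g_\tau)(g_\tau-g_{\tau+1})\le\Phi(g_\tau)-\Phi(g_{\tau+1}).\tag{11}$$

Choose a large $N$ for which $\|z^N-x^*\|+\Phi(g_N)/c+2\sup_{\tau\ge N}s_\tau$ is less than the radius of $U$. Induction using (9) and (11) shows that $x^{\tau+1}\in U$ for all $\tau\ge N$, and that $\sum_{\tau\ge N}s_\tau\le\Phi(g_N)/c$. By (9), all three sequences have finite length, and (7) identifies the limit. □

### 4.3 Boundedness of the iterates

It remains to guarantee a cluster point. We give four alternative conditions, of which only the first requires $F$ to be coercive.

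- **(B1)** $F$ is coercive, as it is when $P$ or $L$ is coercive.
- **(B2)** $L(x)=h(Ax)$ for a coercive function $h$ and an arbitrary matrix $A$.
- **(B3)** $L$ is separable and has a minimizer.
- **(B4)** $L$ is separable, $p$ is strictly increasing on $[0,\infty)$, and $T(\varepsilon s)=o(p'_+(s))$ as $s\to\infty$ for every $\varepsilon>0$. Here

$$T(s)\triangleq\sup\Big(\{0\}\cup\{-\operatorname{sign}(t)\,\ell_i'(t):\ |t|\ge s,\ 1\le i\le n\}\Big).$$

Condition (B4) says that the outward force of the loss decays faster than the inward force of the penalty.

**Theorem 8.** *(boundedness) The iterates of (6) are bounded for every initial point if $\rho$ is admissible and (B1) or (B2) holds. Under (B3) or (B4), they are bounded for every $\rho>0$.*

*Proof.* If $\rho$ is admissible, then $\{v^\tau\}$ is bounded, $F(y^\tau)\le\Psi_1$, and $y^\tau-z^\tau\to0$. This settles (B1).

In the other cases, apply Lemma 4 to the rows of $A$ together with the $d$ coordinate vectors. We use the following observation twice. If $V(\xi^{\tau+1})\le V(\xi^\tau)$ whenever $\|\xi^{\tau+1}\|$ exceeds a fixed constant, then $\{\xi^\tau\}$ is bounded.

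*Dual iterates.* Only (B3) and (B4) need an argument. For $\tau\ge1$, (7) gives

$$\rho(v^{\tau+1}-v^\tau)=\sum_i\beta_iA_i^T,\qquad\beta_i=\ell_i'(A_iz^{\tau+1})-\ell_i'(A_iz^\tau).$$

Let $\|v^{\tau+1}\|$ be large, and let $u$ correspond to $y=v^{\tau+1}$ in Lemma 4. The vectors $w^{\tau+1}$ are uniformly bounded. So if $A_iu\ne0$, the number

$$A_i(z^{\tau+1}-z^\tau)=-A_i(v^{\tau+1}+w^{\tau+1})$$

is nonzero and opposite in sign to $A_iu$. Since $\ell_i'$ is non-decreasing, $\beta_iA_iu\le0$. Summing over $i$ gives $\langle u,v^\tau-v^{\tau+1}\rangle\ge0$, so $V(v^{\tau+1})\le V(v^\tau)$. Thus $\{v^\tau\}$ is bounded, and so is $\{x^\tau-z^\tau\}$.

*Primal iterates.* Write $y=z^{\tau+1}$, $x=x^{\tau+1}$, and $w=w^{\tau+1}$. Let $\|y\|$ be large, so that $\|x-y\|\le\varepsilon\|y\|/2$, and let $u$ correspond to $y$. By (7) and Lemma 4(a), it suffices to prove

$$\langle u,\nabla L(y)\rangle+\rho\langle u,w\rangle\ge0.\tag{12}$$

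If $u_j\ne0$, then $x_j$ has the sign of $u_j$ and $|x_j|\ge\varepsilon\|y\|/2$. Lemma 5 therefore gives $u_jw_j\ge0$ for every $j$. In particular, the second term of (12) is nonnegative.

Under (B2), the bound $h(Ay^\tau)\le\Psi_1$ shows that $\{Az^\tau\}$ is bounded. For large $\|y\|$, Lemma 4(b) then forces $Au=0$. Hence $\langle u,\nabla L(y)\rangle=0$.

Under (B3), let $\bar x$ minimize $L$. Since $\nabla L(\bar x)=0$,

$$\langle u,\nabla L(y)\rangle=\sum_i\big(\ell_i'(A_iy)-\ell_i'(A_i\bar x)\big)A_iu.$$

By Lemma 4(b), every term is nonnegative once $\varepsilon\|y\|>\max_i|A_i\bar x|$.

Under (B4), Lemma 4(b) gives

$$\langle u,\nabla L(y)\rangle\ge-T(\varepsilon\|y\|)\,\|y\|\sum_i\|A_i\|.$$

Choose $j$ with $u_j\ne0$, and let $\mathcal G$ be its group. Since $\|x_{\mathcal G}\|\le2\|y\|$, Lemma 5 gives

$$\rho\langle u,w\rangle\ge|u_j|\,\frac{|x_j|}{\|x_{\mathcal G}\|}\,\rho\|w_{\mathcal G}\|\ge\frac{\lambda\varepsilon^2}4\,\|y\|\,p'_+(2\|y\|).$$

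By (B4), this term dominates for large $\|y\|$, and (12) follows. □

Theorems 7 and 8 together give the main result.

**Theorem 9.** *(global convergence) Let (P1), (A1), (A3′), and one of (B1)–(B4) hold, and let $\rho$ satisfy (3). From every initial point, the iterates of (6) are bounded, and every cluster point of $\{x^\tau\}$ is stationary for (1). If $F$ is a KL function, the whole sequence converges and has finite length.*

The hypotheses of [9, Theorem 11] imply (B1) and

$$\rho>\tfrac12\Big(\sqrt{\sigma^2+8\,\mathrm{Lip_L}^2}-\sigma\Big)\ge\mathrm{Lip_L},$$

where $\sigma\le\mathrm{Lip_L}$ is the convexity modulus of $L$. By Proposition 1(a), that theorem is a special case of Theorem 9. Likewise, [9, Theorem 12] is a special case of Theorem 7(b).

## 5 Sharpness and case studies

### 5.1 Sharpness of the curvature condition

For a Lipschitz penalty, Proposition 1(b) asks only that $K$ be finite. Local smoothness of the loss cannot replace this requirement.

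**Proposition 10.** *Let $d=2$ with singleton groups, $\lambda=1$, $p(t)=\min\{|t|,1\}$, and*

$$L(x)=2\sqrt{(x_1-1)^2+e^{-2x_2}}.$$

*This loss is positive, convex, and real analytic. For every $\rho\ge2$, some initial point gives $\|x^\tau-z^\tau\|\ge3/(5\rho)$ for all $\tau\ge2$.*

*Proof.* For a scalar input $t\ge1/\rho$, the $x$-update chooses between $t-1/\rho$ and $t$ by comparing the values $t-1/(2\rho)$ and $1$. Hence the displacement is $w=1/\rho$ if $t<1+1/(2\rho)$, and $w=0$ if $t>1+1/(2\rho)$.

Put $\epsilon=1/(10\rho)$. Start from $v^0=0$ and $z^0=(1,s)$, where $s\ge2$ and $e^{-s}\le\epsilon$. Since $v_2^\tau\le0$ for all $\tau$, induction with (7) gives $w_2^{\tau+1}=0$ and $z_2^\tau\ge s$.

Let $\zeta_\tau=z_1^\tau-1$. Suppose that $|\zeta_\tau|\le\epsilon$ and $w_1^{\tau+1}\in\{0,1/\rho\}$, as is true for $\tau=0$. By (7),

$$\zeta_{\tau+1}+v_1^{\tau+1}=\zeta_\tau-w_1^{\tau+1},\qquad\rho v_1^{\tau+1}=\frac{2\zeta_{\tau+1}}{\big(\zeta_{\tau+1}^2+e^{-2z_2^{\tau+1}}\big)^{1/2}}.$$

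The numbers $\zeta_{\tau+1}$ and $v_1^{\tau+1}$ have the same sign, so the first equation gives $\rho|v_1^{\tau+1}|\le1.1<\sqrt2$. The second then gives $|\zeta_{\tau+1}|\le e^{-s}\le\epsilon$.

The next input is

$$z_1^{\tau+1}-v_1^{\tau+1}=1+w_1^{\tau+1}+2\zeta_{\tau+1}-\zeta_\tau,$$

which lies within $0.3/\rho$ of $1+w_1^{\tau+1}$. Thus $w_1^{\tau+2}=1/\rho-w_1^{\tau+1}$, and the induction continues. Finally, $|v_1^\tau+w_1^\tau|\le2\epsilon$ for $\tau\ge1$, so

$$|x_1^\tau-z_1^\tau|=|v_1^\tau-v_1^{\tau-1}|\ge1/\rho-4\epsilon\qquad\text{for }\tau\ge2.\qquad□$$

The next example shows that, within the class (A3′), the little-$o$ in Proposition 1(c) cannot be replaced by a big-$O$. The critical exponent is therefore $2$ for $\ell_0$ and $3$ for $\ell_{1/2}$.

**Proposition 11.** *Let $d=1$, $\lambda=1$, $0\le q<1$, and $p(t)=|t|^q$ with $p(0)=0$. Let $L$ be a lower semicontinuous convex function with $D=(0,\infty)$ and $L'(z)=1-z^{q-1}/8$. Then (A1) and (A3′) hold, and $K(R)=O(R^{(2-q)/(1-q)})$. For every sufficiently large $\rho$, there is a bounded run of (6) such that no cluster point of $\{z^\tau\}$ is stationary.*

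*Proof.* The derivative $L'$ has a zero and tends to $-\infty$ at $0$, so (A1) and (A3′) hold. The bound on $K$ follows from $L''(z)=(1-q)z^{q-2}/8$.

Divide all iterates by $h=\rho^{-1/(2-q)}$. In the new variables, the $x$-update minimizes $p(x)+\frac12(x-t)^2$ with $t=z-v$, and

$$v=\eta-z^{q-1}/8,\qquad\eta=h^{1-q}.$$

Take $\rho$ so large that $\eta\le1/8$. Start from $z^0=1/2$ and the corresponding $v^0$.

Suppose $0<z^\tau\le1/2$. Then $v^\tau\le0$, so $t>0$ and $w^{\tau+1}\ge0$. There are two cases.

- If $z^\tau\le1/4$, then $z^\tau-w^{\tau+1}\le1/4$.
- If $z^\tau>1/4$, then $t\le1$. Since $x^q\ge xt$ for $0<x\le t$, we get $x^{\tau+1}=0$. Hence $z^\tau-w^{\tau+1}=v^\tau\le0$.

In both cases (7) gives $z^{\tau+1}+v^{\tau+1}\le1/4$. The increasing function $z+\eta-z^{q-1}/8$ is at least $1/4$ at $z=1/2$, so $z^{\tau+1}\le1/2$.

By (7) and Lemma 5, $\{v^\tau\}$ is bounded, so $z^\tau$ stays away from zero. In the original variables, all cluster points of $\{z^\tau\}$ lie in $(0,h/2]$. For large $\rho$, the derivative $F'(x)=1+(q-1/8)x^{q-1}$ has no zero in this interval. □

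### 5.2 Linear, logistic, and Poisson regression

Conditions (B3) and (B4) both fail when the loss has no minimizer and the penalty is eventually constant. In that case the iterates can escape to infinity. The proof is in Appendix A.

**Theorem 12.** *Suppose (4) holds on $D=\mathbb R^d$, with each $\ell_i:\mathbb R\to\mathbb R$ differentiable, strictly convex, and bounded below. Suppose $L$ has no minimizer and $p$ is constant on $[t_0,\infty)$ for some $t_0>0$. Then, for every admissible $\rho$, some initial point gives $\|z^\tau\|\to\infty$.*

We can now classify the losses and penalties of [9, Section 5] within formulation (1). The LOG penalty is shifted by a constant so that $p(0)=0$.

**Corollary 13.** *Let $L$ be the linear, logistic, or Poisson regression loss, with an arbitrary design matrix. Let $p$ be LASSO, $\ell_{1/2}$, LOG, transformed $\ell_1$, MCP, or SCAD. There is $\rho_0$, depending only on problem (1), such that for each $\rho>\rho_0$ the following are equivalent.*

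*(i) From every initial point, the whole sequence (6) converges, and the limit of $\{x^\tau\}$ is stationary.*

*(ii) $L$ has a minimizer, or $p$ is neither MCP nor SCAD.*

*Condition (ii) always holds for linear regression. The conclusions of Theorem 7 hold even when (ii) fails.*

*Proof.* By Propositions 1(c) and 2, all large $\rho$ are admissible. Each objective is definable in the real exponential field, so it is a KL function.

If $L$ has a minimizer, then (B3) holds. LASSO, $\ell_{1/2}$, and LOG are unbounded, so they give (B1). For transformed $\ell_1$ with parameter $a>0$, we have $p'(s)=a(a+1)/(a+s)^2$, whereas $T(s)\le e^{-s}$ for large $s$ under all three losses. This gives (B4). Thus (ii) implies (i) by Theorem 9. If (ii) fails, then (i) fails by Theorem 12. □

## 6 Conclusion

ADMM for group selection needs a curvature bound only at points where the gradient of the loss is moderate. One fixed parameter then works for all initial points, including in Poisson regression. The separable structure of regression losses can also take the place of coercivity, which gives convergence of the whole sequence for bounded penalties and under-determined designs. The growth exponents are exact in the class of essentially smooth losses, but we have not optimized the constants in (3). Our analysis assumes exact solutions of the subproblems, and inexact updates remain to be studied.

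## References

[1] H. Attouch, J. Bolte, P. Redont, and A. Soubeyran, *Proximal alternating minimization and projection methods for nonconvex problems*, Mathematics of Operations Research, 35 (2010), pp. 438–457.

[2] H. Attouch, J. Bolte, and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems*, Mathematical Programming, 137 (2013), pp. 91–129.

[3] H. H. Bauschke and T. T. Tung, *On a result by Meshulam*, arXiv:2506.22553, (2025).

[4] J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, *Clarke subgradients of stratifiable functions*, SIAM Journal on Optimization, 18 (2007), pp. 556–572.

[5] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[6] C. J. Geyer, *Likelihood inference in exponential families and directions of recession*, Electronic Journal of Statistics, 3 (2009), pp. 259–289.

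[7] G. M. Graf, *Asymptotic completeness for N-body short-range quantum systems: a new proof*, Communications in Mathematical Physics, 132 (1990), pp. 73–101.

[8] Z. Ji and M. Telgarsky, *The implicit bias of gradient descent on nonseparable data*, Conference on Learning Theory, 2019.

[9] C. Ke, S. Shin, Y. Lou, and M. Ahn, *A generalized formulation for group selection via ADMM*, Journal of Scientific Computing, (2024).

[10] G. Li and T. K. Pong, *Global convergence of splitting methods for nonconvex composite optimization*, SIAM Journal on Optimization, 25 (2015), pp. 2434–2460.

[11] H. Li, J. Qian, Y. Tian, A. Rakhlin, and A. Jadbabaie, *Convex and non-convex optimization under generalized smoothness*, Advances in Neural Information Processing Systems, 36 (2023).

[12] H. Lin, J. Yang, S. Chen, and S. Ma, *Fixed-parameter ADMM for nonconvex nonsmooth optimization*, arXiv:2612.33172, (2026).

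[13] S. Mei, C. Ke, Y. Lou, and M. Ahn, *ADMM and linearized ADMM for weakly convex minimization*, arXiv:2609.12167, (2026).

[14] R. Meshulam, *On products of projections*, Discrete Mathematics, 154 (1996), pp. 307–310.

[15] A. Themelis and P. Patrinos, *Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results*, SIAM Journal on Optimization, 30 (2020), pp. 149–181.

[16] Y. Wang, W. Yin, and J. Zeng, *Global convergence of ADMM in nonconvex nonsmooth optimization*, Journal of Scientific Computing, 78 (2019), pp. 29–63.

[17] D. Yafaev, *Radiation conditions and scattering theory for N-particle Hamiltonians*, Communications in Mathematical Physics, 154 (1993), pp. 523–554.

[18] J. Zhang, T. He, S. Sra, and A. Jadbabaie, *Why gradient clipping accelerates training: a theoretical justification for adaptivity*, International Conference on Learning Representations, 2020.

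## A Proof of Theorem 12

We find a region with no stationary point of low objective value, and then use the merit function to keep the iterates in it. The decomposition in Step 1 is standard for likelihoods without a maximizer; see [6, 8].

*Step 1: decomposition of the loss.* Each $\ell_i$ is either coercive or strictly monotone. After subtracting constants and changing the signs of some rows, we may assume that $\inf\ell_i=0$ for all $i$ and that the monotone $\ell_i$ are decreasing. Define the cone

$$\mathcal C=\{y:\ A_iy=0\text{ for coercive }\ell_i,\ \ A_iy\ge0\text{ for decreasing }\ell_i\}.$$

Let $I$ be the set of indices $i$ such that $A_iy>0$ for some $y\in\mathcal C$. Summing such vectors gives $\hat y$ with $A_i\hat y>0$ for $i\in I$ and $A_i\hat y=0$ for $i\notin I$. Put

$$L_0(x)=\sum_{i\notin I}\ell_i(A_ix),\qquad F_0=L_0+P.$$

The vector $(A_ix)_{i\notin I}$ is bounded on every sublevel set of $L_0$. Otherwise, normalizing and passing to a limit gives a nonzero vector $(A_iy)_{i\notin I}$ whose entries vanish for coercive $\ell_i$ and are nonnegative for decreasing $\ell_i$. Then $y+t\hat y\in\mathcal C$ for large $t$, which contradicts the definition of $I$.

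In particular, $I\ne\emptyset$, since otherwise $L$ would attain its minimum. Define

$$\mu(x)=\min_{i\in I}A_ix,\qquad c_0=L_0(0)+\sup P+1.$$

*Step 2: a descent direction.* Suppose $L_0(x)\le c_0$. Let $y$ be the projection of $x$ onto the subspace defined by

$$A_iy=0\ \text{ for }i\notin I,\qquad y_{\mathcal G_k}=0\ \text{ whenever }\|x_{\mathcal G_k}\|\le t_0.$$

The linear forms defining this subspace are uniformly bounded at $x$, and only finitely many subspaces occur. Hence $\|x-y\|$ is bounded independently of $x$. There is therefore a constant $H$ such that $\mu(x)\ge H$ implies $\mu(y)>0$.

Let $\mu(x)\ge H$. Moving along $y$ leaves $L_0$ unchanged and alters only groups whose penalty is already maximal. Thus $F_0(x+ty)\le F_0(x)$ for $t\ge0$. Since $\ell_i'<0$ and $\ell_i(t)\to0$ as $t\to\infty$ for $i\in I$, we conclude that

$$F'(x;y)<0,\qquad\limsup_{t\to\infty}F(x+ty)\le F_0(x),\qquad\lim_{t\to\infty}\mu(x+ty)=\infty.\tag{13}$$

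*Step 3: improvement near a non-moderate point.* We claim that if $z$ is not moderate, then some $z'$ with $\|z'-z\|=r/\rho$ satisfies $F(z')\le F(z)-\delta$.

For $t>0$, let $z_t$ minimize $L+\frac1{2t}\|\cdot-z\|^2$, and put $z_0=z$. The path $z_t$ is continuous, $z-z_t=t\nabla L(z_t)$, and

$$\frac t2\|\nabla L(z_t)\|^2\le L(z)-\inf L.$$

So for some $t>0$, the vector $g=\nabla L(z_t)$ has norm $r$. Lemma 3(b) and convexity give

$$L\big(z-(t+1/\rho)g\big)\le L(z_t)-\frac{r^2}{2\rho}\le L(z)-\Big(t+\frac1\rho\Big)\frac{r^2}2.$$

By convexity again, $z'=z-g/\rho$ satisfies $L(z')\le L(z)-r^2/(2\rho)$. Now (2) gives $F(z')\le F(z)+\delta-3r^2/(8\rho)$. The claim follows from $r^2=169\rho\delta$.

*Step 4: confinement.* Consider any run with $z^0$ moderate, $\rho v^0=\nabla L(z^0)$, and $F(z^0)\le c_0$. Lemma 6 gives $0\le\Psi_\tau\le c_0$ and $Q_\tau\le\max\{169\delta,100c_0\}$. By (7) and Lemma 5, there is a constant $B\ge(r/\rho)\max_i\|A_i\|$, independent of the run, such that

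$$|\mu(y^0)-\mu(z^0)|\le B,\qquad|\mu(y^{\tau+1})-\mu(y^\tau)|\le B\quad\forall\tau\ge0.\tag{14}$$

Define

$$M=\inf\{F_0(x):\mu(x)\ge H\},\qquad\eta=\min\Big\{1,\ \delta,\ \min_{i\in I}\ell_i(H+B)\Big\}>0.$$

Large multiples of $\hat y$ show that $M\le c_0-1$. By (13), we can choose $z^0$ with

$$F(z^0)<M+\eta,\qquad\mu(z^0)>H+2B.$$

This point is moderate. Otherwise Step 3 would give $z'$ with $\mu(z')\ge H$ and $F_0(z')\le F(z')<M$, which is impossible.

Start (6) from $z^0$ and $v^0=\nabla L(z^0)/\rho$. By Lemma 6, $F(y^\tau)<M+\eta$ for all $\tau$. On the other hand, every $x$ with $H\le\mu(x)\le H+B$ has $F(x)\ge M+\eta$. So the points $y^\tau$ cannot enter this band, and by (14) they cannot jump across it. Hence $\mu(y^\tau)>H+B$ for all $\tau$.

Since $y^\tau-z^\tau\to0$, any cluster point $x^*$ of $\{z^\tau\}$ would satisfy $\mu(x^*)\ge H$ and $L_0(x^*)\le c_0$. By (13), it would not be stationary, which contradicts Theorem 7(b). Therefore $\|z^\tau\|\to\infty$. □
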